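# On the Value of a Round of Memory and the Cost of Symmetry under Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual chooses repeatedly among $K$ actions with unknown payoff distributions on $[0,1]$ and discounts by $\delta$. She knows the round number but recalls only her last $n$ actions and payoffs. For fixed $K$ and $n$ we show that, as $\delta\to1$, her minimax regret has the exact order $(\ln\frac1{1-\delta})^{-(K^n-K)}$. A linear rule that uses only the most recent payoff and does not depend on $\delta$ attains this order. If she must use rules that treat the actions symmetrically, or mixtures of such rules, the exponent falls to the number of partitions of $n$ objects into between $2$ and $K$ blocks. With two actions, symmetry halves the exponent.

JEL classification: D81, D83.

## 1 Introduction

A person who faces the same choice many times rarely keeps a full record of what happened. She may also have no prior over the environments she could be in. It is then natural to ask how much regret she must accept because she forgets, and how much one more round of memory is worth.

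Schlag (2003) studies this setting under geometric discounting. He shows that when memory is unrestricted, minimax regret can be attained by mixing symmetric rules, which ignore the labels of the actions. For two actions he finds that an impatient individual needs little memory. A symmetric rule with one round of memory attains minimax regret for $\delta\le\sqrt2-1$, and he gives one with two rounds for $\delta\le(\sqrt5-1)/2$. We determine how far such rules can go when the individual is patient, for every length of memory and every number of actions.

A rule has *$n$ round memory* if it disregards actions and payoffs that are more than $n$ rounds old. This is Schlag's definition. It permits dependence on the round number, although the rules he constructs make no use of this. Our lower bounds hold with or without such dependence. Our upper bounds need it, because otherwise maximal regret stays bounded away from zero.

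Memory of this kind goes back to Robbins (1956). Cover (1968) shows that two rounds, together with the round number, suffice to earn the best long run average in each two-armed Bernoulli problem. For sequential testing of two hypotheses with bounded likelihood ratios, Drakopoulos, Ozdaglar and Tsitsiklis (2013) show that learning in probability is possible when two past decisions are observed, but not when one is. Koplowitz (1975) finds that $K+1$ states are necessary and sufficient for a time-varying machine to resolve $K$ hypotheses. These results concern convergence in a fixed environment. Berg, Ordentlich and Shayevitz (2023) survey the area.

Let $\ell=\ln\frac{1}{1-\delta}$. We prove that minimax regret under $n$ round memory is of order $\ell^{-(K^n-K)}$. For comparison, unrestricted memory gives order $\sqrt{1-\delta}$, the discounted form of the usual square root rate (Auer et al., 2002). Our exponent counts the nonconstant sequences of $n$ actions. The constant sequences record which action is currently preferred, and each of the others reduces regret by a factor of order $\ell$. Remembering payoffs other than the last does not affect the order.

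We then show that symmetry, which is free when memory is unrestricted, is expensive when memory is limited. For symmetric rules, sequences that differ only by a relabeling are counted once. With two rounds of memory, for example, the best symmetric rules have regret of order $\ell^{-1}$, while the best rules have regret of order $\ell^{-K(K-1)}$. All of these statements are about orders. The constants depend on $K$ and $n$, and we do not optimize them.

The closest quantitative work is on the *coin problem*. Improving on Brody and Verbin (2010), Steinberger (2013) shows that a time-varying machine with $r$ states and $N$ observations needs a bias of order at least $(\ln N)^{-(r-2)}$ to tell two coins apart. The formulas of Amano (2009) match this, and Cohen, Ganor and Raz (2014) extend the lower bound to dependent observations. We borrow the method of fixing observations at random so that one state is lost for each logarithmic factor. We also borrow the nested tests behind Amano's formulas, an idea related to Valiant (1984).

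Those results do not directly give our exponents. A rule with $n$ round memory sees each payoff several times, it must separate $K$ hypotheses, and it cannot rewrite its memory freely. Our lower bound covers repeated access to observations and symmetry. It also replaces $r-2$ by $r-K$, which to our knowledge is new for $K\ge3$ even for ordinary machines. The main tool is a bound on the relative error in a product of doubly stochastic matrices that does not depend on the number of factors.

Section 2 describes decision problems and rules, and Section 3 the selection criterion. Section 4 states the main result and proves the lower bounds. Section 5 constructs the rules that match them.

## 2 Decision Problems and Rules

Let $W=\{1,\dots,K\}$, with $K\ge2$, be the set of actions. A *decision problem* $D$ assigns to each action $i$ a distribution on $[0,1]$ with mean $\pi_i$. In round $t$ the individual chooses $a_t$ and observes a payoff $x_t$, drawn independently from the distribution of $a_t$.

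A *rule* $f$ specifies a distribution of $a_1$ and, for each $t$, a distribution $f_t(a_1,x_1,\dots,a_t,x_t)$ of $a_{t+1}$. We use the following properties.

- The rule has *$n$ round memory* if each $f_t$ depends only on the pairs $(a_k,x_k)$ with $k>t-n$.
- It has *$n$ round action memory* if, in addition, $f_t$ depends on no payoff other than $x_t$.
- It is *linear* if each $f_t$ is affine in each payoff.
- It is *symmetric* if $a_1$ is uniform and relabeling the actions in a history relabels the distribution of the next action in the same way.

A *mixture* draws a rule before round one and follows it forever. The outcome of this draw does not count against memory. Applying a random relabeling to an arbitrary rule gives a mixture that is invariant under relabeling, but it need not give a mixture of symmetric rules with the same memory.

## 3 Selection

The *regret* of a rule or mixture $\phi$ is
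$$L_\phi(D)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,E\big[\max_i\pi_i-\pi_{a_t}\big].$$
Let $V_n(\delta)$ be the infimum of $\sup_D L_\phi(D)$ over mixtures of rules with $n$ round memory. Let $V^s_n(\delta)$ be the same infimum over mixtures of symmetric rules with $n$ round memory.

The lower bounds use one family of priors. For $h\in W$ and $\alpha\in(0,1]$, let $D_h^\alpha$ be the Bernoulli problem with
$$\pi_h=\alpha+\frac{1-\alpha}{K},\qquad \pi_i=\frac{1-\alpha}K\quad(i\ne h).$$
Let $Q^\alpha$ put equal weight on these $K$ problems. For $K=2$ and $\alpha=1$ this is Schlag's prior $Q_0$.

We call the elements of $W^n$ *words*. The *shape* of a word is obtained by renaming its actions $1,2,\dots$ in order of first appearance. The numbers of nonconstant words and of nonconstant shapes are
$$d_n=K^n-K\qquad\text{and}\qquad d^s_n=\sum_{k=2}^K S(n,k),$$
where $S(n,k)$ is the number of partitions of $n$ objects into $k$ nonempty blocks.

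## 4 General Results

**Proposition 1** *Fix $K\ge2$ and $n\ge1$. There are constants $c,C>0$ such that for all $\delta\in[2/3,1)$, with $\ell=\ln\frac1{1-\delta}$:*

*(i) $c\,\ell^{-d_n}\le V_n(\delta)\le C\,\ell^{-d_n}$. The upper bound is achieved by a linear rule with $n$ round action memory.*

*(ii) $c\,\ell^{-d^s_n}\le V^s_n(\delta)\le C\,\ell^{-d^s_n}$. The upper bound is achieved by a linear symmetric rule with $n$ round memory.*

*The two rules may use the round number but do not depend on $\delta$. The lower bounds hold already for Bernoulli problems.*

The first few exponents $(d_n,d_n^s)$ are as follows.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| $K=2$ | $(0,0)$ | $(2,1)$ | $(6,3)$ | $(14,7)$ |
| $K=3$ | $(0,0)$ | $(6,1)$ | $(24,4)$ | $(78,13)$ |

For $n\ge2$ the exponent $d_n$ increases with $K$, because additional actions provide additional storage. Each nonconstant shape belongs to at least $K(K-1)$ words, with equality when $K=2$. This gives the following.

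**Corollary 2** *For fixed $K\ge2$ and $n\ge2$, the ratio $V^s_n(\delta)/V_n(\delta)$ tends to infinity as $\delta\to1$. If $K=2$, then $V_n^s(\delta)$ is of order $\sqrt{V_n(\delta)}$.*

Before proving Proposition 1 we record why the round number is needed. The phenomenon is known from Cover and Hellman (1970), and the method is that of Leighton and Rivest (1986).

**Proposition 3** *For fixed $K$ and $n$ there is $\alpha>0$ such that every rule with $n$ round memory that uses the same function of the last $n$ rounds for all $t\ge n$ has regret at least $\delta^{n-1}\alpha/4$ under $Q^\alpha$.*

**Proof.** From round $n$ on, the last $n$ actions and payoffs form a homogeneous Markov chain with at most $q=(2K)^n$ states. Its discounted occupation measure is the stationary law of the chain that restarts from its initial law with probability $1-\delta$. The latter chain is irreducible on the reachable states. By the Markov chain tree theorem, each stationary probability is a ratio of polynomials in the transition probabilities, with nonnegative coefficients and degree less than $q$.

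Compare $D_h^\alpha$ with the Bernoulli problem in which all means are $1/K$. Each transition probability changes by a factor between $(1-\alpha)^n$ and $(1+K\alpha)^n$. For a small constant $\alpha$, no stationary probability therefore grows by more than a factor $3/2$. Averaged over $h$, the discounted frequency of action $h$ under $D_h^\alpha$, from round $n$ on, is at most $3/(2K)\le3/4$. ■

### 4.1 A lower bound for machines

We treat the two parts of Proposition 1 together. Let $\Gamma$ be either the trivial group or the group of all permutations of $W$. Put $r_*=K$ in the first case and $r_*=1$ in the second.

A *machine* with $r$ orbits, window $n$ and length $N$ has state space $S=Y\times\Gamma$, where $|Y|=r$. The group acts on states by $\gamma(y,g)=(y,\gamma g)$. The machine starts in a fixed state $s_0$, receives signals $z_t\in W$, and moves according to
$$s_t=\varphi_t(s_{t-1};z_{t-n+1},\dots,z_t),\qquad t=1,\dots,N.$$
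Each step is required to be *equivariant*, meaning $\varphi_t(\gamma s;z)=\gamma\varphi_t(s;z)$. The machine finally announces $o(s_N)$, where $o:S\to W$ is any function.

Under hypothesis $h\in W$ with *bias* $\alpha$, signals are generated as follows. Given the past, if $s_{t-1}=(y,g)$, then $z_t=g^{-1}(h)$ with probability $\alpha$, and otherwise $z_t$ is uniform. Signals with $t\le0$ are independent and uniform. The *error* of the machine is $\frac1K\sum_hP_h(o(s_N)\ne h)$.

**Proposition 4** *Fix $K$, $n$ and $r\ge r_*$. There is $c>0$ such that, for $N\ge3$ and $0<\alpha\le c(\ln N)^{-(r-r_*)}$, every machine has error at least $1/(4K)$.*

When $\Gamma$ is trivial and $n=1$, this is the bound with exponent $r-K$ mentioned in the introduction.

We need two lemmas. The first is a relative error counterpart of the additive bounds for regular branching programs due to Braverman, Rao, Raz and Yehudayoff (2014). Inequalities and absolute values for vectors and matrices are entrywise.

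**Lemma 5** *Let $A_1,\dots,A_T$ be doubly stochastic $q\times q$ matrices. Let $B_1,\dots,B_T$ be stochastic matrices with $|B_t-A_t|\le\varepsilon A_t$, where $\varepsilon\le1/(4q)$. Then*
$$|B_1\cdots B_T-A_1\cdots A_T|\le4q\varepsilon\,A_1\cdots A_T .$$

**Proof.** For a vector $v\ge0$ define $\Psi(v)_i=\sum_k\min\{v_i,v_k\}$, so that $0\le\Psi(v)\le qv$. Consider one pair $A,B$ and put
$$u=Av,\qquad \nu_i=\sum_jA_{ij}|v_j-u_i|,\qquad \Phi(x)=\sum_k\min\{x,v_k\}.$$
The function $\Phi$ is concave and $\Psi(v)_j=\Phi(v_j)$. Hence $(A\Psi(v))_i\le\Phi(u_i)$. Since the columns of $A$ sum to one,
$$\Psi(u)_i-\Phi(u_i)=\sum_k\Big[\min\{u_i,u_k\}-\sum_jA_{kj}\min\{u_i,v_j\}\Big].$$
Every bracket is nonnegative by concavity. The bracket with $k=i$ equals $\sum_jA_{ij}(u_i-v_j)^+=\nu_i/2$. Therefore
$$\Psi(u)\ge A\Psi(v)+\nu/2. \tag{1}$$

The functions $H^\pm(x)=x\pm4\varepsilon\Phi(x)$ have Lipschitz constant at most $1+4q\varepsilon\le2$. The rows of $B-A$ sum to zero, so
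$$\Big|\sum_j(B-A)_{ij}H^\pm(v_j)\Big|=\Big|\sum_j(B-A)_{ij}\big(H^\pm(v_j)-H^\pm(u_i)\big)\Big|\le2\varepsilon\nu_i .$$
Together with (1), this gives
$$B\big(v+4\varepsilon\Psi(v)\big)\le u+4\varepsilon\Psi(u),\qquad B\big(v-4\varepsilon\Psi(v)\big)\ge u-4\varepsilon\Psi(u).$$
As $B\ge0$, the inequality $|v'-v|\le4\varepsilon\Psi(v)$ implies $|Bv'-Av|\le4\varepsilon\Psi(Av)$. Start with $v'=v$ equal to a coordinate vector and apply this for $t=T,\dots,1$. The claim follows from $\Psi(v)\le qv$. ■

Next we divide the run of a machine into blocks. Call step $t$ *regular* if $\varphi_t(\cdot\,;z)$ is a bijection for every $z\in W^n$, and *singular* otherwise. For each singular step fix a *witness* $z$ for which this map is not a bijection. By equivariance, its image is a union of at most $r-1$ orbits.

Assume $\alpha\le1/2$. Independently *freeze* each date $t\ge1$ with probability $1/2$, and freeze all dates $t\le0$. Give each frozen date an independent uniform signal. At the other dates use bias $2\alpha$. This reproduces the original law of the process. Let $\omega$ list the frozen dates and their signals. The law of $\omega$ does not depend on $h$.

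A singular step $t$ is a *cut* if the dates $t-n+1,\dots,t$ are all frozen and their signals form its witness. The cuts divide the steps into *blocks*. Each block ends with a cut, except for the last block, which may be empty.

After a cut, the state lies in a set of at most $r-1$ orbits determined by $\omega$, and no later step reads an earlier unfrozen signal. Given $\omega$ and $h$, the states at the ends of the blocks thus form a Markov chain. Write $M_h$ for the transition matrix of a block, and $M_0$ for that matrix when the unfrozen signals are uniform. Equivariance gives
$$M_{\gamma h}(\gamma s,\gamma s')=M_h(s,s'). \tag{2}$$

Each singular step is a cut with probability at least $\theta=(2K)^{-n}$. Among any $nj$ singular steps there are $j$ with disjoint windows, so with probability at least $1-e^{-\theta j}$ one of them is a cut. Consequently,
$$\begin{aligned}P(\text{the last block has more than }nj\text{ singular steps})&\le e^{-\theta j},\\ P(\text{some block has more than }nj\text{ singular steps})&\le Ne^{-\theta j}.\end{aligned} \tag{3}$$

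**Lemma 6** *There are $c_0,C_0>0$, depending only on $K,n,r$, with the following property. If a block has at most $k$ singular steps, where $k\ge1$ and $\alpha k\le c_0$, then $|M_h-M_0|\le C_0\alpha k\,M_0$ for all $h$.*

**Proof.** Substitute the frozen signals into the maps $\varphi_t$. Regular steps remain regular. At each frozen date draw an additional signal with bias $2\alpha$, which the new maps ignore. The state together with the last $n-1$ signals is then a Markov chain on $q=r|\Gamma|K^{n-1}$ points.

Let $B_t$ be its transition matrix under $h$, and let $A_t$ be the matrix under uniform signals. Then $|B_t-A_t|\le\varepsilon A_t$ with $\varepsilon=2K\alpha$.

If step $t$ is regular, then $A_t$ is doubly stochastic. For $n=1$ it is an average of permutation matrices. For $n\ge2$, fix a target $(s',z_2,\dots,z_n)$. For each of the $K$ values of $z_1$, exactly one $s$ satisfies $\varphi_t(s;z_1,\dots,z_n)=s'$. Each of these $K$ predecessors reaches the target with probability $1/K$.

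The block consists of at most $k$ singular steps and at most $k+1$ runs of regular steps. Apply Lemma 5 to each run. The product of the $B_t$ over the block lies between $(1-4q\varepsilon)^{2k+1}$ and $(1+4q\varepsilon)^{2k+1}$ times the product of the $A_t$. The signals stored at the start of the block are ignored, and we sum over those stored at its end. This proves the claim for small $c_0$. ■

**Proof of Proposition 4.** Fix $N$, and let $\mathrm{err}(r,n,\alpha)$ be the smallest error of a machine with these parameters. Drawing a machine at random, independently of $h$, cannot give a smaller error. Shorter machines are covered by adding identity steps.

*Step 1: the case $r=r_*$.* Given $\omega$, the last block starts in a set $S'$ of at most $K-1$ states. If there is no cut, take $S'=\{s_0\}$. If $\Gamma$ is trivial, a cut leaves at most $K-1$ states. If $\Gamma$ is the full group, there is only one orbit, so every step is regular and there is no cut.

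By (3) there is a constant $k$ such that, with probability at least $3/4$, the last block has at most $k$ singular steps. Let $\alpha$ be small enough that Lemma 6 applies and $\beta=C_0\alpha k\le1/(3K)$. For such $\omega$,
$$\sum_hP_h\big(o(s_N)=h\mid\omega\big)\le\sum_h\sum_{s\in S'}M_h\big(s,o^{-1}(h)\big)\le(1+\beta)(K-1).$$
The conditional error is thus at least $1/K-\beta\ge2/(3K)$. For all $\alpha$ below a constant we obtain
$$\mathrm{err}(r_*,n,\alpha)\ge\frac1{2K}. \tag{4}$$

*Step 2: removing one orbit.* Let $r>r_*$ and fix $\eta\in(0,1)$. Apply (3) with $j=\lceil\theta^{-1}\ln(N/\eta)\rceil$, and then Lemma 6. With probability at least $1-\eta$, every block satisfies
$$|M_h-M_0|\le\beta M_0,\qquad\beta=C_1\alpha\ln N,$$
provided $\alpha\ln N$ is sufficiently small. Here $C_1$ depends only on $K,n,r,\eta$. Fix such an $\omega$ and put $\alpha'=2\beta$, which we may assume is less than one.

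We replace each block that ends with a cut by a single step with window one and bias $\alpha'$. A similar simulation is used in differential privacy (Kairouz, Oh and Viswanath, 2015). Let $\bar M=\frac1K\sum_{h\in W}M_h$. Then $M_h\ge\frac{1-\beta}{1+\beta}\bar M\ge(1-\alpha')\bar M$. Hence
$$R_h=\frac{M_h-(1-\alpha')\bar M}{\alpha'}$$
is a stochastic matrix, and the average of the $R_h$ is $\bar M$.

Independently for each block, each $y$ and each $z\in W$, draw $\varphi'((y,\mathrm{id});z)$ from $R_z((y,\mathrm{id}),\cdot)$. Extend $\varphi'$ equivariantly. From state $(y,g)$ under $h$, the next state is $g$ applied to a draw from
$$\big(\alpha'R_{g^{-1}h}+(1-\alpha')\bar M\big)\big((y,\mathrm{id}),\cdot\big)=M_{g^{-1}h}\big((y,\mathrm{id}),\cdot\big).$$
By (2), its law is $M_h((y,g),\cdot)$. The simulation is therefore exact.

At the start and after each cut only $r-1$ orbits are needed. We renumber them at each date, leaving the $\Gamma$ coordinate unchanged. In the last block we replace $M_h$ by $M_0$. This changes the error by at most $\beta$ and turns that block into a random announcement function that does not depend on $h$.

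The result is a random machine with $r-1$ orbits and length at most $N$. Averaging over $\omega$ gives
$$\mathrm{err}(r,n,\alpha)\ge\mathrm{err}(r-1,1,2\beta)-\beta-\eta. \tag{5}$$

*Step 3: iteration.* Let $d=r-r_*\ge1$ and $\eta=1/(8Kd)$, and apply (5) $d$ times. Each application multiplies the bias by a constant times $\ln N$. If $\alpha\le c(\ln N)^{-d}$ with $c$ small enough, then all the smallness conditions hold, each $\beta$ is at most $1/(8Kd)$, and (4) applies at the end. The error is at least $\frac1{2K}-\frac{2d}{8Kd}=\frac1{4K}$. ■

### 4.2 From rules to machines

**Proof of the lower bounds in Proposition 1.** We represent a rule facing $D^\alpha_h$ as a random machine whose law does not depend on $h$. Condition on $a_1$ and put $a_t=a_1$ for $t\le0$. The state $s_{t-1}$ will represent the word $(a_{t-n+1},\dots,a_t)$. The machine announces the last action of the word represented by its final state.

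For (i), let $\Gamma$ be trivial and $Y=W^n$. Put $x_t=1$ if $z_t=a_t$, and $x_t=0$ otherwise. These payoffs have the law prescribed by $D_h^\alpha$. The state and the last $n$ signals determine all arguments of $f_t$. Drawing the rule's choice in advance, independently for each date and each argument, gives a random machine with $r-r_*=d_n$.

For (ii), let $\Gamma$ be the full group. Let $Y$ contain one word of each shape, labeled so that its last action is $1$. The state $(y,g)$ represents the word $gy$, in which $g$ is applied to each action. The current action is then $g(1)$. Put $x_t=1$ if $z_t=1$, and $x_t=0$ otherwise. Since $g^{-1}(h)=1$ exactly when the current action is $h$, the payoffs again have the right law.

For each date $t$, each $y\in Y$ and each list $x$ of recalled payoffs, draw an action $a$ from $f_t(y,x)$. Write $(y_2,\dots,y_n,a)=g'y'$ with $y'\in Y$, and send $(y,g)$ to $(y',gg')$. This step is equivariant. The action it selects is $g(a)$, which has law $f_t(gy,x)$ because the rule is symmetric. Here $r-r_*=d^s_n$.

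In either case let $d=r-r_*$, $N=\lceil1/(1-\delta)\rceil$ and $\alpha=c(\ln N)^{-d}$. By Proposition 4, under $Q^\alpha$ the rule chooses an inferior action with probability at least $1/(4K)$ in each round $t\le N$. Its regret under $Q^\alpha$ is therefore at least
$$\frac{\alpha(1-\delta^N)}{4K}\ge\frac{\alpha}{8K}.$$
The prior is the same for all rules in the class, so the bound extends to mixtures. Finally, $\ln N\le2\ell$. ■

## 5 Rules attaining the bounds

For $n=1$ both exponents are zero and the upper bounds are trivial. Assume from now on that $n\ge2$.

Group the rounds into *sweeps* of $n$ rounds. Let *register* $i$ hold the action chosen in the latest round congruent to $i$ modulo $n$. The word formed by the registers can be read from the last $n$ actions and the round number. In the first sweep one action is chosen uniformly and played $n$ times.

By default the rule plays the action in the register that is about to be overwritten, which leaves the word unchanged. We depart from the default in at most one round of each sweep. At the constant word $[a]=(a,\dots,a)$, the default is to keep playing $a$.

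We first show how to move between *positions*, which are words or sets of words. To *move $u\to v$ with probability $p$* means that position $u$ changes to $v$ with probability $p$ and that all other positions stay as they are. Every payoff will influence at most one choice, so the performance of our rules depends only on the means.

### 5.1 Action memory

For part (i) the positions are the words. Put $d=d_n$ and number the nonconstant words $1,\dots,d$.

**Lemma 7** *Let $u\ne v$ be words, let $a$ be an action, and let $p:[0,1]\to[0,1]$ be affine. In a number of sweeps depending only on $K$ and $n$, a linear rule with $n$ round action memory can move $u\to v$ with probability $p(x)$, where $x$ is a fresh payoff of $a$.*

**Proof.** Two words that differ in one register can be exchanged in one sweep while all other words stay fixed. The transpositions along the edges of a connected graph generate all permutations of its vertices. Hence any permutation of $W^n$ can be carried out in a bounded number of sweeps.

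Take $b\ne a$, and apply a permutation that sends $u$ to $[a]$ and $v$ to $(a,b,a,\dots,a)$. If the word is now $[a]$, the first round of the next sweep yields a payoff $x$ of $a$. In that case play $b$ in the second round with probability $p(x)$. Then undo the permutation. ■

### 5.2 Symmetric rules

For part (ii) put $d=d_n^s$ and number the nonconstant shapes $1,\dots,d$. In a nonconstant word, call the first action the *incumbent* and the first action different from it the *challenger*. The positions are the constant words and the sets $(k;a,b)$ of words with shape $k$, incumbent $a$ and challenger $b$.

**Lemma 8** *In a number of sweeps depending only on $K$ and $n$, a linear symmetric rule with $n$ round memory can make any one of the following moves, simultaneously for all labels:*

*(a) $[a]\to(k;a,b)$ with a given probability, where $b$ is drawn uniformly from $W\setminus\{a\}$;*

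*(b) $(k;a,b)\to(k';a,b)$, $(k;a,b)\to[a]$ or $(k;a,b)\to[b]$, with a probability that is a given affine function of fresh payoffs of $a$ and $b$.*

**Proof.** Call two nonconstant shapes $y,y'$ *adjacent* if they differ in exactly one register $i$ and the letters $1$ and $2$ both occur outside register $i$. A word of shape $y$ can then be turned into one of shape $y'$ as follows. If the letter $y'_i$ occurs in another register, copy the action in that register. Otherwise choose uniformly among the actions absent from the other registers.

This operation is symmetric and preserves the incumbent and the challenger. Using it in both directions at once exchanges the two shapes.

The adjacency graph is connected. Given a nonconstant shape, let $j$ be the first register containing $2$. Working from right to left, replace all later letters by $1$. If $j>2$, write $2$ in register $2$ and then $1$ in register $j$. Each change follows an edge, and the result is $(1,2,1,\dots,1)$. Thus the nonconstant shapes can be permuted arbitrarily, while incumbents, challengers and constant words are preserved.

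Each move consists of a permutation of shapes, one decisive round, and the inverse permutation.

- For a move from shape $k$ to shape $k'$, send them to adjacent shapes and use the operation above in one direction.
- For a move from or to $[a]$, send shape $k$ to $(1,2,1,\dots,1)$ and overwrite register $2$.
- For a move to $[b]$, send shape $k$ to $(1,2,\dots,2)$ and overwrite register $1$.

Insert a default sweep just before the sweep containing the decisive round. In that round the rule then recalls an unused payoff from every register. It takes those of the first registers holding $a$ and $b$. ■

### 5.3 Comparing two actions

We now describe a *trial* of an incumbent $a$ against a challenger $b$. In the setting of Section 5.1, the pair $(a,b)$ is specified by the round number. In that of Section 5.2, the incumbent is read from the word, the challenger is drawn uniformly, and we abbreviate $(k;a,b)$ to $k$. In both settings we have the positions $[a],[b],1,\dots,d$.

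Let $J$ be a large integer and put
$$\Delta=\pi_b-\pi_a,\quad\sigma=(-1)^{d-1},\quad\rho=4^{-J},\quad m=J4^J,\quad\lambda=\rho(1-\rho)^{-m}.$$
We have $\lambda\le1$, since $(1-\rho)^m\ge e^{-4J/3}\ge4^{-J}$.

We define tests $T_k(u\to v)$ for distinct positions $u,v\notin\{1,\dots,k\}$. The test $T_k$ is started only when the current position is outside $\{1,\dots,k\}$. Its overall effect is to move $u\to v$ with some probability $p_k$.

*The test $T_1$ for symmetric rules.* Move $u\to1$ with probability $2^{-J}$. Then, $J$ times, take fresh payoffs $x$ of $a$ and $x'$ of $b$, and move $1\to u$ with probability $\frac12(1-\sigma(x'-x))$. Finally move $1\to v$. This gives $p_1=\rho(1+\sigma\Delta)^J$.

*The test $T_1$ for action memory.* Here only one payoff can be used at a time. Give a payoff $x$ the score $\frac12+\sigma(x-\frac12)$ if it comes from $b$, and the score $\frac12-\sigma(x-\frac12)$ if it comes from $a$. For each sequence in $\{a,b\}^J$ in turn, do the following.

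1. Move $u\to1$ with probability $\rho$.
2. For each action in the sequence, take a fresh payoff and move $1\to u$ with probability one minus its score.
3. Move $1\to v$.

The expected scores of $a$ and $b$ add up to $1+\sigma\Delta$. So the success probabilities of the $2^J$ attempts add up to $P=\rho(1+\sigma\Delta)^J\le2^{-J}$. It follows that $P(1-P)\le1-e^{-P}\le p_1\le P$.

In both cases,
$$(1-2^{-J})\,\rho(1+\sigma\Delta)^J\le p_1\le\rho(1+\sigma\Delta)^J. \tag{6}$$

*The test $T_{k+1}$.* Move $u\to k+1$ with probability $\lambda$. Run $T_k(k+1\to u)$ a total of $m$ times. Finally move $k+1\to v$. This gives
$$p_{k+1}=\lambda(1-p_k)^m=\rho\Big(\frac{1-p_k}{1-\rho}\Big)^m. \tag{7}$$

A trial is the test $T_d([a]\to[b])$. In the symmetric version only its first move starts from a constant word. The challenger therefore stays fixed throughout the trial, and Lemma 8 supplies all the moves.

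**Lemma 9** *Let $J$ be sufficiently large given $d$, and suppose $|\Delta|\ge J^{-d}$. Put $\kappa=J/4$ and $y=\min\{\kappa^d|\Delta|,\kappa\}$. Then $p_d\ge\rho e^y$ if $\Delta>0$, and $p_d\le\rho e^{-y}$ if $\Delta<0$.*

**Proof.** Call $p$ *$w$-high* if $p\ge\rho e^w$, and *$w$-low* if $p\le\rho e^{-w}$. We use the inequality $\ln(1+x)\ge x/2$ on $[0,1]$.

For large $J$ we have $-\ln(1-2^{-J})\le J^{1-d}/4\le\kappa|\Delta|$. By (6), $p_1$ is then $\kappa|\Delta|$-high if $\sigma\Delta>0$, and $\kappa|\Delta|$-low if $\sigma\Delta<0$.

If $p_k$ is $w$-high, then $(1-p_k)/(1-\rho)\le1-\rho w$. As $m\rho=J$, (7) shows that $p_{k+1}$ is $Jw$-low. If $p_k$ is $w$-low, then
$$\frac{1-p_k}{1-\rho}\ge1+\rho(1-e^{-w})\ge1+\tfrac12\rho\min\{w,1\},$$
so $p_{k+1}$ is $\kappa\min\{w,1\}$-high.

Each level thus reverses the direction and replaces $w$ by at least $\kappa\min\{w,1\}$. For $\kappa\ge1$, induction gives the value $\min\{\kappa^k|\Delta|,\kappa\}$ at level $k$. The sign $\sigma$ compensates for the $d-1$ reversals. ■

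### 5.4 The complete rules

A *stage* is defined as follows. For the symmetric rule it is one trial. For the action memory rule it runs through the challengers $b=1,\dots,K$, and for each $b$ it schedules one trial for every incumbent $a\ne b$. A scheduled trial has no effect unless the current word is $[a]$. In either case the individual undergoes at most $K$ trials in a stage.

After the first sweep, the rule passes through *epochs* $J=J_0,J_0+1,\dots$, where $J_0$ is a large constant. Epoch $J$ lasts $B^J$ sweeps, where $B=16^{d+1}$. It begins with $Km$ stages with parameter $J$. For the rest of the epoch the rule repeats the action then in place.

The stages of an epoch use at most
$$K^3m\,(m+2)^{d-1}\,2^J(J+2)\le K^3\,8^{(d+1)J}$$
moves. Each move takes a bounded number of sweeps, so the stages fit into the epoch when $J_0$ is large. The schedule of moves depends only on the round number. By Lemmas 7 and 8, the two rules have the properties listed in Proposition 1.

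**Proposition 10** *For each of the two rules, with $d=d_n$ and $d=d_n^s$ respectively, there is a constant $C$ depending only on $K$ and $n$ such that for every $D$ and every $T\ge1$,*
$$\Lambda_T:=\sum_{t=1}^TE\big[\max_i\pi_i-\pi_{a_t}\big]\le\frac{C\,T}{(\ln(T+1))^d}.$$

**Proof.** Order the means as $\pi_{(1)}\ge\dots\ge\pi_{(K)}$. Let $G_i$ consist of the first $i$ actions in this order, and put $\Delta_i=\pi_{(i)}-\pi_{(i+1)}$. The action $\hat a$ in place after the stages of epoch $J$ has expected loss
$$\sum_{i=1}^{K-1}\Delta_i\,P(\hat a\notin G_i). \tag{8}$$
A term with $\Delta_i<J^{-d}$ is at most $J^{-d}$. Consider any other term, and put $y=\min\{\kappa^d\Delta_i,\kappa\}$.

By Lemma 9, the probability that the incumbent leaves $G_i$ at some point in a stage is at most $K\rho e^{-y}$. If a stage starts outside $G_i$, the probability of entering $G_i$ during it is at least $\rho/K$. To see this, note that the best action wins a trial against any incumbent outside $G_i$ with probability at least $\rho$. It is a challenger in every stage of the action memory rule, and it is drawn with probability $1/(K-1)$ under the symmetric rule.

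Let $\mu_j$ be the probability of being outside $G_i$ after $j$ stages. Then
$$\mu_{j+1}\le(1-\rho/K)\,\mu_j+K\rho e^{-y}.$$
Whatever the initial incumbent, $\mu_{Km}\le e^{-J}+K^2e^{-y}$. Since $\Delta_ie^{-\kappa^d\Delta_i}\le\kappa^{-d}$, the term in (8) is at most
$$e^{-J}+K^2\big(\kappa^{-d}+e^{-\kappa}\big)=O(J^{-d}).$$

The total expected loss in epoch $J$ is therefore
$$O\big(8^{(d+1)J}\big)+O\big(B^JJ^{-d}\big)=O\big(B^JJ^{-d}\big).$$
The sum over all epochs up to $J$ has the same order. If round $T$ lies in epoch $J>J_0$, then $B^{J-1}\le T\le3nB^J$, which gives the claim. The finitely many earlier rounds are covered by increasing $C$. ■

**Proof of the upper bounds in Proposition 1.** Summation by parts gives
$$L_f(D)=\sum_{T\ge1}(1-\delta)^2\,T\delta^{T-1}\cdot\frac{\Lambda_T}{T}.$$
The weights $(1-\delta)^2T\delta^{T-1}$ sum to one. Those with $T\le(1-\delta)^{-1/2}$ sum to at most $1-\delta$, and $\Lambda_T/T\le1$. For all other $T$, Proposition 10 gives $\Lambda_T/T\le C(2/\ell)^d$. Hence
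$$\sup_DL_f(D)\le e^{-\ell}+C(2/\ell)^d=O(\ell^{-d}).\qquad■$$
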